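\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{geometry}
\usepackage{amsfonts,amssymb,amsthm,amsmath}
\usepackage{enumitem}
\usepackage[colorlinks,linkcolor=blue,citecolor=black]{hyperref}
\usepackage[capitalise]{cleveref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\crefformat{equation}{(#2#1#3)}
\newcommand*{\dd}{\,\mathrm{d}}
\newcommand{\Chat}{\widehat{\mathbb C}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\title{Closed-Form Generalized Eigenfunctions\\ for Internal Wave Attractors in Polygons}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Generalized eigenfunctions of Poincar\'e's internal wave operator have been computed numerically as limits of resolvent wave packets. We identify these limits for wave attractors in polygons. In any bounded simply connected planar domain, the Green's function at a nonreal spectral parameter is a multiple of the logarithm of a cross-ratio, taken on a sphere welded from two copies of the domain. For a simple polygon, convex or not, we prove that this formula persists on the spectrum at every frequency for which no side is characteristic and every ray issuing from a vertex converges to an attractor. At these frequencies, wave packets with square-integrable forcing converge in every $L^p$, $p<\infty$. Their limit is a difference of logarithmic potentials, the spectral density is a logarithmic energy, and the welding maps are inverses of Schwarz--Christoffel integrals with complex exponents. For smooth forcing and test data the density is smooth, so high-order kernels keep their weak convergence rate despite the corners. For a right trapezium there is a single accessory parameter, which solves a hypergeometric equation.
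\end{abstract}

\section{Introduction}

The linear response of a stratified fluid in a two-dimensional tank is governed by Poincar\'e's operator $L=\Delta^{-1}\partial_{x_2}^2$. In an upright rectangle or an ellipse, $L$ has an explicit basis of eigenfunctions \cite{CdVL}. Once a wall is tilted, characteristic rays can focus onto \textit{attractors} \cite{MaasLam,LBC} and continuous spectrum appears \cite{Ralston}. Following work of Colin de Verdi\`ere and Saint-Raymond on closed surfaces \cite{CdVSR}, Dyatlov, Wang and Zworski \cite{DWZ} proved a limiting absorption principle for smooth tanks with Morse--Smale ray dynamics, and described the singularities of the outgoing solution. Li \cite{Li} treated tanks with characteristic corners, including the trapezium, and obtained absolute continuity of the spectral measure with H\"older regularity. Ogilvie \cite{Ogilvie} gave an asymptotic construction of the forced response, Maas \cite{Maas} found an exact unforced solution in a trapezium, and Troitskaya \cite{Troitskaya} studied waves that focus into a corner. We are not aware of a closed formula for the resolvent or the spectral density in any tank with a periodic attractor.

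Colbrook, Horning and Xie \cite{CHX} compute generalized eigenfunctions as limits of wave packets built from the resolvent. Their main application is to $L$ in a trapezium, where a sixth-order kernel reproduces patterns seen in the laboratory \cite{Hazewinkel}. That computation raises three questions.
\begin{itemize}[leftmargin=*,noitemsep]
\item In the presence of an attractor, the eigenvalue equation has infinitely many independent solutions. \textit{Which one do the wave packets select, and can it be written down?}
\item The limit is singular on the attractor. \textit{In what norms do the wave packets converge?}
\item The rates in \cite{CHX} require a smooth spectral density. \textit{Does a high-order kernel keep its order in a tank with corners?}
\end{itemize}
We answer these questions for every simple polygon, at the \textit{attractor frequencies} of \cref{def:attr}: no side is characteristic, and every ray that issues from a vertex converges to a hyperbolic closed ray or an attracting vertex.

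Off the spectrum, the two characteristic coordinates give the tank two complex structures. Welding them produces a sphere, on which the Green's function is the logarithm of a cross-ratio (\cref{thm:green}). As the parameter approaches the spectrum, both halves of this sphere collapse onto line segments. Our main observation is that the sphere itself has a nondegenerate limit at an attractor frequency. It reassembles from one round annulus for each closed ray and one disc for each attracting vertex (\cref{thm:limit}). This gives formulas for the generalized eigenfunctions and the spectral density, and convergence in norm for square-integrable forcing (\cref{thm:main}). It also gives smooth densities, and hence high-order convergence, for smooth data (\cref{thm:rates}). By ``closed form'' we mean what is usually meant for conformal maps of polygons: the inverse of an explicit integral, with $N-3$ accessory parameters for $N$ vertices (\cref{thm:SC,thm:trap}). On the spectrum, we make no claims about curved walls or other frequencies.

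Several of the ideas have precedents. Conformal welding is a classical tool for boundary value problems with a shift \cite{Litvinchuk}, and \cref{thm:green} is a short application of it. Schwarz--Christoffel integrals with complex exponents belong to the theory of affine surfaces \cite{Veech}. The annuli in \cref{thm:limit} are suggested by work of Goncharuk \cite{Goncharuk} and Buff and Goncharuk \cite{BG} on complex rotation numbers of analytic circle diffeomorphisms, where hyperbolic cycles produce annuli of the same modulus.

\Cref{sec:setup} recalls wave packets and rays, and gives two examples. \Cref{sec:results} states the general results, and \cref{sec:trap} specializes them to the trapezium. The proofs are collected in \cref{sec:proofs}.

\vspace{2mm}
\noindent\textbf{Notation:} We identify the Riemann sphere $\Chat$ with the unit sphere and write $[w,w']$ for the chordal distance. A \textit{polygon} is the interior of a simple closed polygonal curve, with vertices $P_1,\dots,P_N$ listed counterclockwise. In estimates, $c$, $C$ and $\alpha$ are positive constants that may change from line to line.

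\section{Wave packets and rays}\label{sec:setup}

We first describe the operator and its wave packets, and then the ray geometry of a polygon.

\subsection{Wave packets for Poincar\'e's operator}

Let $\Omega\subset\mathbb R^2$ be bounded, open and simply connected. Let $H=H_0^1(\Omega)$ with inner product $\langle f,\phi\rangle=\int_\Omega\nabla f\cdot\nabla\overline\phi\dd x$, and set $A=-\partial_{x_2}^2$ and $B=-\Delta$. Then $L=B^{-1}A$ is self-adjoint on $H$ and $0\le L\le1$. Its spectral parameter $\lambda$ is the square of the forcing frequency, and we call it the frequency for brevity. We write $E$ for the projection-valued measure of $L$, $R(z)=(L-z)^{-1}$, $\rho_{f,\phi}$ for the density of $\langle E(\cdot)f,\phi\rangle$, and $\rho_f=\rho_{f,f}$. Throughout, $f\in H$ has square-integrable \textit{forcing}
$$
F=Bf\in L^2(\Omega).
$$
Such $f$ are dense in $H$, and $R(z)f=(A-zB)^{-1}F$.

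An $m$th order rational kernel is specified by distinct poles $a_1,\dots,a_m$ in the upper half-plane and residues $\alpha_j$ with $\sum_j\alpha_ja_j^k=\delta_{k0}$ for $0\le k<m$. Put
$$
K(t)=\frac1{2\pi i}\sum_{j=1}^m\left[\frac{\alpha_j}{t-a_j}-\frac{\overline\alpha_j}{t-\overline a_j}\right],\qquad K_\epsilon(t)=\frac{K(t/\epsilon)}{\epsilon}.
$$
The wave packet of \cite{CHX} is
\begin{equation}\label{eq:packet}
u_\lambda^{(\epsilon)}=\int K_\epsilon(\lambda-t)\dd E(t)f=\frac1{2\pi i}\sum_{j=1}^m\big[\overline\alpha_jR(\lambda-\epsilon\overline a_j)-\alpha_jR(\lambda-\epsilon a_j)\big]f .
\end{equation}
It approximates the generalized eigenfunction $\psi_\lambda=\frac{\mathrm d}{\mathrm d\lambda}E([0,\lambda])f$, which is $\rho_f(\lambda)u_\lambda$ in the notation of \cite{CHX}.

For $\im z>0$ or $z\in(0,1)$, we use the characteristic coordinates
\begin{equation}\label{eq:kappa}
\ell_\pm(x)=x_1\pm\kappa x_2,\qquad \kappa=\sqrt{\frac z{1-z}},\qquad\text{for which}\qquad A-zB=\frac{\kappa^2\partial_{x_1}^2-\partial_{x_2}^2}{1+\kappa^2}.
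\end{equation}
Here, $\kappa$ lies in the open first quadrant when $\im z>0$, and $\kappa>0$ when $z\in(0,1)$.

\subsection{Rays and attractors}\label{sec:rays}

Let $\Omega$ be a polygon and $\kappa>0$. A side is \textit{characteristic} if $\ell_+$ or $\ell_-$ is constant on it. Suppose that no side is characteristic. A \textit{ray} is a maximal broken line that avoids the vertices and consists of chords of $\Omega$ on which $\ell_+$ and $\ell_-$ are alternately constant. A \textit{separatrix} is a ray that issues from a vertex. An \textit{attractor} is either a closed ray whose (affine) return map has slope different from $1$, or a vertex from which no ray issues.

\begin{definition}[Attractor frequency]\label{def:attr}
We call $\lambda\in(0,1)$ an attractor frequency if no side of $\Omega$ is characteristic and every separatrix converges to an attractor. In particular, no separatrix reaches a vertex after finitely many chords.
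\end{definition}

It is convenient to draw rays on the sphere $S$ formed by gluing two copies $\overline\Omega_+,\overline\Omega_-$ of the polygon along their boundary. We give $\Omega_+$ the standard orientation and $\Omega_-$ the opposite one, and we draw level segments of $\ell_\pm$ on the sheet $\Omega_\pm$. On each side, $\ell_+$ and $\ell_-$ are affine functions of each other. An affine function of $\ell_+$ on $\Omega_+$ therefore continues across that side as an affine function of $\ell_-$, and so on along any path that avoids the vertices. The result is a multivalued \textit{developing map}, given on each sheet by
$$
D^\kappa=\gamma(\kappa)\,\ell_\pm+\widetilde\gamma(\kappa),\qquad\gamma\neq0 .
$$
This also makes sense for complex $\kappa$. Near a given real value of $\kappa$, we take the coefficients to be holomorphic, and real on the real axis.

For $\im\kappa>0$, each affine piece of $D^\kappa$ preserves orientation, so $D^\kappa$ is a local complex coordinate away from the vertices. For real $\kappa$, put
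$$
s=D^\kappa,\qquad\theta=\partial_\kappa D^\kappa,\qquad\text{so that}\qquad \mathrm ds\wedge\mathrm d\theta=\pm\gamma^2\,\mathrm dx_1\wedge\mathrm dx_2\quad\text{on }\Omega_\pm .
$$
Then $(s,\theta)$ are local coordinates. Along a ray, $s$ is constant and $\theta$ is strictly monotone.

Near an attractor $\mathcal C_j$, we choose a developing map $D_j^\kappa$ that is multiplied by a constant $\sigma_j(\kappa)$ after one circuit, and normalize it as follows.
\begin{itemize}[leftmargin=*]
\item For a closed ray, we choose the direction of the circuit so that $\sigma_j>1$. On the ray, $s=0$, while $\theta$ is strictly monotone and is multiplied by $\sigma_j$ after a circuit. Hence $\theta$ has no zero there. We choose the sign of $D_j^\kappa$ so that $\theta>0$ on the ray.
\item For an attracting vertex, $D_j^\kappa$ vanishes at the vertex, the circuit is positively oriented, and we choose the sign so that $s>0$ nearby. If $\Omega$ is swept counterclockwise from the side with direction $t$ to the side with direction $t'$, then $\sigma_j=\ell_+(t')\ell_-(t)/(\ell_+(t)\ell_-(t'))$. This is positive, and it differs from $1$ because $t$ and $t'$ are not parallel.
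\end{itemize}

\subsection{Two canonical examples}\label{sec:examples}

Let $0<d<b$, and let $T$ be the right trapezium with vertices
$$
P_1=(0,0),\qquad P_2=(b,0),\qquad P_3=(b-d,1),\qquad P_4=(0,1).
$$

\subsubsection{Parallelogram attractor}\label{sec:parallelogram}

Suppose that $\max(d,b-d)<\kappa<b$. A ray that leaves $(t,0)$, $0\le t<b$, towards the upper right meets the sloping side, the top and the vertical side. It then returns to the bottom at
$$
t'=2\kappa-b-\frac{\kappa-d}{\kappa+d}(b-t)\in(0,b).
$$
The fixed point of this contraction gives a closed ray with $\sigma=(\kappa+d)/(\kappa-d)$. The separatrix from $P_1$ corresponds to $t=0$. Those from $P_2$, $P_3$ and $P_4$ join the same cycle at $t=2\kappa-b$, $\kappa+d-b$ and $\kappa$. The whole band therefore consists of attractor frequencies. For attractors with more reflections, see \cite{LBC}.

\subsubsection{Corner attractor}

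Suppose that $0<\kappa<d$. No ray issues from $P_2$. The horizontal direction of a ray is reversed only at the vertical side, so every ray either reaches a vertex or converges to $P_2$. A separatrix can reach a vertex only if $(b-d)/\kappa$ is an integer. All other values give attractor frequencies.

\section{Generalized eigenfunctions in closed form}\label{sec:results}

We begin off the spectrum, where no assumption on the boundary is needed. We then pass to the limit at an attractor frequency, and finally make the maps in our formulas explicit.

\subsection{The Green's function off the spectrum}\label{sec:green}

Let $\varphi$ be a Riemann map from $\Omega$ onto the unit disc, and let $\im\kappa>0$. Consider the map $w\mapsto\ell_+(\varphi^{-1}(w))$ inside the disc and the map $w\mapsto\ell_-(\varphi^{-1}(1/\overline w))$ outside. Their Beltrami coefficients are holomorphic in $\kappa$ and have modulus $|\kappa-i|/|\kappa+i|<1$. Let $\Psi^\kappa$ be a quasiconformal homeomorphism of $\Chat$ with these coefficients. The \textit{welding maps}
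$$
Z_+=\Psi^\kappa\circ\varphi,\qquad Z_-=\Psi^\kappa\circ(1/\overline\varphi)
$$
are univalent meromorphic functions of $\ell_+$ and $\ell_-$, respectively, with disjoint images. They are unique up to a common M\"obius transformation, which does not affect the cross-ratio
\begin{equation}\label{eq:Q}
Q(x,y)=\frac{\big(Z_+(x)-Z_+(y)\big)\big(Z_-(x)-Z_-(y)\big)}{\big(Z_+(x)-Z_-(y)\big)\big(Z_-(x)-Z_+(y)\big)} .
\end{equation}

\begin{theorem}[Cross-ratio formula]\label{thm:green}
Let $\Omega$ be bounded and simply connected, and let $\im z>0$. For each $x\in\Omega$, the function $Q(x,\cdot)$ has a unique continuous logarithm on $\Omega\setminus\{x\}$ that tends to zero at $\partial\Omega$. With this branch,
$$
[R(z)f](x)=\int_\Omega G_z(x,y)F(y)\dd y,\qquad G_z(x,y)=\frac{1+\kappa^2}{4\pi i\kappa}\log Q(x,y).
$$
\end{theorem}
\begin{proof}
See \cref{sec:proofs}.
\end{proof}

Since $L$ is real, the kernel at $\overline z$ is $\overline{G_z}$. Hence \cref{thm:green} gives every wave packet \cref{eq:packet} exactly. At $\kappa=i$ one may take $Z_-=\overline{Z_+}$, and $-\frac1{4\pi}\log Q$ is the classical Green's function of $-\Delta$.

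\subsection{Welding on the spectrum}\label{sec:limit}

For a polygon, $Z_+$ and $Z_-$ agree on $\partial\Omega$ and combine into a homeomorphism $Z^\kappa:S\to\Chat$. We normalize it to send $P_1,P_2,P_N$ to $0,1,\infty$.

Now let $\kappa$ be real. To an attractor $\mathcal C_j$ we attach the set
$$
X_j=\begin{cases}\{\zeta:\ e^{-2\pi^2/\log\sigma_j}\le|\zeta|\le1\},&\text{if $\mathcal C_j$ is a closed ray},\\
\{\zeta:\ |\zeta|\le1\},&\text{if $\mathcal C_j$ is a vertex},\end{cases}
$$
and the single-valued function
\begin{equation}\label{eq:zeta}
\zeta_j^\kappa=\exp\left(\frac{2\pi i\log D_j^\kappa}{\log\sigma_j(\kappa)}\right),
\end{equation}
where negative numbers have argument $\pi$. Each half-ray that converges to $\mathcal C_j$ determines the point $\zeta_j^\kappa\in\partial X_j$. Let $X$ be the disjoint union of the $X_j$, with boundary points identified when they come from the two ends of one ray, or from separatrices of one vertex. For $\xi\in S$ off the attractors, let $\iota(\xi)\in X$ be the point determined by the ray through $\xi$, or by the separatrices of $\xi$ if it is a vertex.

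\begin{theorem}[Limit of the welding maps]\label{thm:limit}
The attractor frequencies of a polygon form an open set. At such a frequency $\lambda$ there are finitely many attractors, and every ray other than these and the separatrices converges to an attractor in both directions. There is a homeomorphism $W:X\to\Chat$, conformal in the interior of each $X_j$, such that
$$
Z^\kappa\longrightarrow Z:=W\circ\iota\qquad\text{as }z\to\lambda,\ \im z>0,
$$
locally uniformly on the complement of the attractors in $S$.
\end{theorem}
\begin{proof}
See \cref{sec:proofs}.
\end{proof}

At an attractor frequency, $Z_\pm$ denotes the restriction of $Z$ to $\Omega_\pm$, and $Q$ is again defined by \cref{eq:Q}. The map $Z$ is constant on rays, and its image is a finite union of arcs.

\subsection{Convergence theory}

Push the forcing onto these arcs, with opposite signs on the two sheets, and form the logarithmic potential of the resulting charge:
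$$
\nu_F=(Z_+)_*(F\dd x)-(Z_-)_*(F\dd x),\qquad U_F(w)=-\int\log[w,w']\dd\nu_F(w').
$$

\begin{theorem}[Generalized eigenfunctions]\label{thm:main}
Let $\lambda$ be an attractor frequency of a polygon $\Omega$, and let $1\le p<\infty$.
\begin{itemize}
\item[(i)] The map $z\mapsto G_z\in L^p(\Omega\times\Omega)$ extends H\"older continuously from the upper half-plane to a real neighborhood of $\lambda$. The function $4\pi i\sqrt{\lambda(1-\lambda)}\,G_{\lambda+i0}$ is a logarithm of $Q$ almost everywhere.
\item[(ii)] The spectrum of $L$ is absolutely continuous near $\lambda$. For $F=Bf\in L^2(\Omega)$, the potential $U_F$ is continuous on $\Chat$, and
\begin{equation}\label{eq:main}
\psi_\lambda(x)=\frac{U_F(Z_+(x))-U_F(Z_-(x))}{4\pi^2\sqrt{\lambda(1-\lambda)}},\qquad
\rho_f(\lambda)=\frac{\int U_F\dd\overline{\nu_F}}{4\pi^2\sqrt{\lambda(1-\lambda)}} .
\end{equation}
In particular, $\psi_\lambda$ is bounded.
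\item[(iii)] For such $f$ and a rational kernel of any order, $u_\lambda^{(\epsilon)}\to\psi_\lambda$ in $L^p(\Omega)$ as $\epsilon\to0^+$. The convergence is uniform on every subset of $\Omega$ at positive distance from the attractors.
\end{itemize}
\end{theorem}
\begin{proof}
See \cref{sec:proofs}.
\end{proof}

Expanding the logarithmic kernel gives a complete, though redundant, family of generalized eigenfunctions that does not depend on $f$. Let $Y_{nk}$, $|k|\le n$, be real orthonormal spherical harmonics, and set
$$
e_{nk}=Y_{nk}\circ Z_+-Y_{nk}\circ Z_- .
$$
Each $e_{nk}$ is bounded and is locally a function of $\ell_+$ plus a function of $\ell_-$. It therefore solves $(A-\lambda B)e_{nk}=0$ in distributions. It also vanishes on $\partial\Omega$ away from the attractors.

\begin{corollary}\label{cor:parseval}
At every attractor frequency of a polygon, and for $F=Bf\in L^2(\Omega)$,
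$$
\rho_f(\lambda)=\frac1{2\pi\sqrt{\lambda(1-\lambda)}}\sum_{n\ge1}\sum_{|k|\le n}\frac1{n(n+1)}\left|\int_\Omega Fe_{nk}\dd x\right|^2 .
$$
The spectrum of $L$ has infinite multiplicity on the set of attractor frequencies.
\end{corollary}
\begin{proof}
See \cref{sec:proofs}.
\end{proof}

The next result shows that the corners cost no regularity in $\lambda$, even when the forcing does not vanish near them.

\begin{theorem}[High-order convergence]\label{thm:rates}
Let $\Omega$ be a polygon, and let $f,\phi\in H$ be such that $Bf$ and $B\phi$ extend smoothly to a neighborhood of $\overline\Omega$. Then $\rho_{f,\phi}$ is smooth on the set of attractor frequencies. It is real analytic there if the extensions are real analytic. At each attractor frequency, the wave packets of an $m$th order rational kernel satisfy
$$
\left|\langle u_\lambda^{(\epsilon)},\phi\rangle-\int_\Omega\psi_\lambda\,\overline{B\phi}\dd x\right|=\mathcal O\big(\epsilon^m\log(1/\epsilon)\big)\qquad\text{as }\epsilon\to0^+ .
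$$
\end{theorem}
\begin{proof}
See \cref{sec:proofs}.
\end{proof}

\subsection{A Schwarz--Christoffel formula}

Let $t_k=P_{k+1}-P_k$ and $t_k'=P_{k-1}-P_k$, with cyclic indices. For $\im\kappa>0$, define
$$
w_k=Z^\kappa(P_k),\qquad \beta_k=\frac1{2\pi i}\left[\log\frac{\ell_+(t_k')}{\ell_+(t_k)}+\log\frac{\ell_-(t_k)}{\ell_-(t_k')}\right],
$$
where both logarithms have imaginary part in $(0,2\pi)$. At $\kappa=i$, the number $\pi\beta_k$ is the interior angle at $P_k$.

\begin{theorem}\label{thm:SC}
Let $\Omega$ be a polygon. The functions $w_k$ and $\beta_k$ are holomorphic in $\kappa$ and continue holomorphically through every attractor frequency, where the $w_k$ remain distinct. Locally in $x$,
\begin{equation}\label{eq:SC}
\ell_\pm(x)=C_0+C_1\int^{Z_\pm(x)}\prod_{k=1}^{N-1}(w-w_k)^{\beta_k-1}\dd w,\qquad C_1\ne0 .
\end{equation}
This holds throughout $\Omega$ when $\im\kappa>0$. At an attractor frequency, it holds off the attractors and separatrices.
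\end{theorem}
\begin{proof}
See \cref{sec:proofs}.
\end{proof}

For a triangle there are no accessory parameters, and \cref{eq:SC} is an incomplete beta function.

\section{Application to the trapezium}\label{sec:trap}

For the trapezium $T$ of \cref{sec:examples}, the exponents are $(\beta_1,\dots,\beta_4)=(\frac12,\frac12+\tau,\frac12-\tau,\frac12)$, where
$$
\tau=\frac1{2\pi i}\log\frac{\kappa+d}{\kappa-d}
$$
with the principal logarithm. Write $w_3=1/M$, so that the integrand in \cref{eq:SC} is a multiple of
$$
h(w)=w^{-1/2}(1-w)^{\tau-1/2}(1-Mw)^{-\tau-1/2}.
$$

\begin{theorem}\label{thm:trap}
For $\kappa$ on the positive imaginary axis, the equations
\begin{equation}\label{eq:hyper}
b=C_*\frac{\sqrt\pi\,\Gamma(\frac12+\tau)}{\Gamma(1+\tau)}\,{}_2F_1\big(\tfrac12+\tau,\tfrac12;1+\tau;M\big),\qquad
\kappa=i\pi C_*\,{}_2F_1\big(\tfrac12+\tau,\tfrac12;1;1-M\big)
\end{equation}
have a unique solution with $0<M<1$ and $C_*>0$. This solution continues holomorphically to $\im\kappa>0$ and through every attractor frequency of $T$ with $\kappa>d$. Along the way $M\notin\{0,1\}$, and \cref{eq:hyper} remains valid with branches determined by continuation.

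At an attractor frequency with $\kappa>d$, there is exactly one attractor. The map $Z$ is given on the bottom and top of $T$ by
\begin{equation}\label{eq:invert}
x_1=\pm C_*\int_0^{Z(x_1,0)}h(w)\dd w,\qquad x_1=\pm C_*\int_\infty^{Z(x_1,1)}h(w)\dd w,
\end{equation}
from $x_1=0$ until $Z$ first reaches $1$ or $1/M$. Here $h^2\sim w^{-1}$ at $0$ and $h^2\sim M^{-1-2\tau}w^{-3}$ at $\infty$. Every ray other than the attractor and the separatrices meets one of these two segments.
\end{theorem}
\begin{proof}
See \cref{sec:proofs}.
\end{proof}

Since $Z$ is constant on rays, \cref{eq:hyper}, \cref{eq:invert} and \cref{eq:main} determine the generalized eigenfunctions and the spectral density throughout the band of \cref{sec:parallelogram}, and in every other band with $\kappa>d$. Eliminating $C_*$ leaves one scalar equation for $M$. When $\tau=0$, the inverse of $\int_0^Z h$ is the square of a Jacobi elliptic function. The focusing by the sloping wall enters through the imaginary exponent $\tau$.

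In these bands the image of $Z$ consists of two disjoint arcs, one for the rays on each side of the attractor in $S$. They are the plates of a condenser whose gap is conformally the annulus $X_1$. The forcing deposits the charge $\nu_F$ on the plates, and $\rho_f(\lambda)$ is proportional to the stored energy. The generalized eigenfunction at $x$ is proportional to the potential difference between the two rays through $x$.

\appendix
\section{Proofs of the formulas and convergence results}\label{sec:proofs}

We use the measurable Riemann mapping theorem in the following form \cite{AB,AIM}. A Beltrami coefficient on $\Chat$ with modulus at most $k<1$ is realized by a quasiconformal homeomorphism, which is unique once three given points are sent to $0,1,\infty$. This map is locally in $W^{1,2}$. It and its inverse are H\"older continuous in the chordal metric, with constants that depend only on $k$ and the three points. If the coefficient depends holomorphically on a parameter, then the map is holomorphic in the parameter, and locally Lipschitz in it uniformly on $\Chat$.

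\begin{proof}[Proof of \cref{thm:green}]
Fix $x$, and apply a M\"obius transformation so that $Z_+(x)=0$ and $Z_-(x)=\infty$. Then $Q(x,y)=Z_+(y)/Z_-(y)$. As a function of $\varphi(y)$, this is continuous on the closed disc, vanishes only at $\varphi(x)$, and equals $1$ on the circle. The circle generates the fundamental group of the punctured closed disc. Hence there is a unique continuous logarithm $g$ that vanishes on the circle.

Let $\mathcal P=\kappa^2\partial_{y_1}^2-\partial_{y_2}^2$. Away from $x$, the function $g$ is locally a holomorphic function of $\ell_+$ plus one of $\ell_-$, so $\mathcal Pg=0$. Near $x$, the same is true of $g(y)-\log(\ell_+\ell_-)(y-x)$. Moreover,
$$
\mathcal P\log(\ell_+\ell_-)=\mathcal P\log(y_1^2-\kappa^2y_2^2)=4\pi i\kappa\,\delta_0 .
$$
For imaginary $\kappa$ this is the rescaled fundamental solution of the Laplacian, and the general case follows by analytic continuation. Thus $\mathcal Pg=4\pi i\kappa\,\delta_x$.

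Let $\chi\in C_c^\infty(\Omega)$ equal $1$ near $x$. In the disc variable, $(1-\chi)g$ lies in $W^{1,2}$, is continuous up to the circle and vanishes there. By conformal invariance, $(1-\chi)g\in H_0^1(\Omega)$. The function $u=R(z)f\in H_0^1(\Omega)$ solves the elliptic equation $\mathcal Pu=(1+\kappa^2)F$, so it lies in $H^2_{\rm loc}$ and is continuous. Testing this equation against $\chi g$ and $(1-\chi)g$ and adding gives $(1+\kappa^2)\int gF=4\pi i\kappa\,u(x)$.
\end{proof}

From now on, $\Omega$ is a polygon and $\kappa_0>0$ corresponds to an attractor frequency. A polygonal arc in $S$ is \textit{transversal} if $s$ is strictly monotone along it. The decomposition of $S$ into two sheets degenerates as $\kappa\to\kappa_0$, so we cut $S$ in a different way.

\begin{lemma}\label{lem:cut}
There are finitely many attractors $\mathcal C_j$. There is a finite graph $\mathcal G\subset S$, with transversal edges and with the nonattracting vertices of $\Omega$ as its vertices, that has the following properties.
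\begin{itemize}
\item[(i)] Cutting $S$ along $\mathcal G$ gives one compact piece $\mathcal B_j$ around each $\mathcal C_j$. It is an annulus if $\mathcal C_j$ is a closed ray and a disc if $\mathcal C_j$ is a vertex.
\item[(ii)] The set $\mathcal B_j\setminus\mathcal C_j$ is a disjoint union of half-rays that converge to $\mathcal C_j$, one from each point of $\partial\mathcal B_j$.
\end{itemize}
Every real $\kappa$ near $\kappa_0$ gives an attractor frequency, and the same graph serves for it.
\end{lemma}

\begin{proof}
The \textit{itinerary} of a half-ray is the sequence of sheets and sides that it visits. Suppose that a family of half-rays enters one sheet from a subinterval of a side, and that none of them hits a vertex. Then they share an itinerary, because each successive side is locally constant. Since return maps are affine, a half-ray converges to a given attractor exactly when its itinerary is eventually the periodic itinerary around that attractor, run in the contracting direction. We obtain the following fact.
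\begin{itemize}
\item[($*$)] Suppose that none of the half-rays leaving a transversal arc on a given side hits a vertex. If one of them converges to an attractor, then all of them do.
\end{itemize}

Let the $\mathcal C_j$ be the attracting vertices and the closed rays to which separatrices converge. This list is finite and nonempty. Closing up one turn of a spiral gives small disjoint closed neighborhoods $\mathcal N_j$ of the $\mathcal C_j$, annuli or discs, with transversal boundaries. They contain no other vertex, and every ray that enters $\mathcal N_j$ stays there and converges to $\mathcal C_j$. Let $\mathcal N=\bigcup_j\mathcal N_j$.

Each boundary circle of $\mathcal N$ is crossed by a separatrix. Suppose not. Take a short interval of a side that abuts the attractor from the direction of this circle, and follow its rays away from the attractor. They hit no vertex, so they share an itinerary. This itinerary is periodic, because rays close to the attractor circle it arbitrarily often. The distances of their successive returns from the attractor then grow geometrically forever, which is impossible.

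The separatrices therefore divide $\partial\mathcal N$ into finitely many open arcs. Let $I$ be one of them. The half-rays that leave $\mathcal N$ through $I$ hit no vertex. Near a nonattracting vertex, the coordinates $(s,\theta)$ centered at the vertex are homogeneous, and they map the sector between consecutive separatrices onto a half-plane. Hence a ray that starts near an endpoint of $I$ follows one separatrix towards its vertex, and then follows the next separatrix, possibly the same one, back into $\mathcal N$. By ($*$), all the rays from $I$ return to $\mathcal N$. Outside $\mathcal N$ they sweep out a flow box
$$
\{s_1\le s\le s_2,\ \Theta_1(s)\le\theta\le\Theta_2(s)\}
$$
with continuous $\Theta_1<\Theta_2$. Each of its two vertical sides consists of two separatrix segments that meet at a vertex.

The union of $\mathcal N$ and these finitely many boxes is compact. It is also open, because the boxes cover both sides of every separatrix and all sectors at every nonattracting vertex. So it is all of $S$, and there are no further attractors. In each box, join the two vertices by the graph of a piecewise linear function of $s$ that lies strictly between $\Theta_1$ and $\Theta_2$. These arcs form $\mathcal G$. The piece $\mathcal B_j$ is $\mathcal N_j$ together with a collar of half-boxes, which proves (i) and (ii).

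For nearby real $\kappa$, transversality persists and the return maps remain affine contractions, so the $\mathcal N_j$ keep their properties. Outside $\mathcal N$, the separatrices and boxes involve only finitely many reflections, and they move continuously with $\kappa$. Each edge of $\mathcal G$ therefore remains a transversal across its box.
\end{proof}

Slit $\mathcal B_j$ along a polygonal arc that joins its two boundary circles, or its boundary to the attracting vertex. On the slit piece, $D_j^\kappa$ is single-valued and has finitely many affine pieces. All estimates below refer to this branch. We write $\mathcal U$ for a small complex disc about $\kappa_0$, which we shrink when needed.

By \cref{lem:cut}, $s=D_j^{\kappa_0}$ vanishes only on $\mathcal C_j$ and is strictly monotone along each boundary circle. In the annular case it has opposite signs on the two circles. Hence $\zeta_j^{\kappa_0}:\partial\mathcal B_j\to\partial X_j$ is a piecewise smooth bi-Lipschitz homeomorphism. On $\partial\mathcal B_j$, formula \cref{eq:zeta} continues holomorphically to all $\kappa\in\mathcal U$, with values in the Lipschitz functions. Let $\mathcal E$ be a bounded linear extension operator from Lipschitz functions on $\partial X_j$ to Lipschitz functions on $\mathbb C$ supported near $\partial X_j$, and set
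$$
\Phi_j^\kappa=\mathrm{id}+\mathcal E\big(\zeta_j^\kappa\circ(\zeta_j^{\kappa_0}|_{\partial\mathcal B_j})^{-1}-\mathrm{id}\big).
$$
For $\kappa\in\mathcal U$, these are uniformly bi-Lipschitz homeomorphisms of $\mathbb C$. They fix $0$ and depend holomorphically on $\kappa$. The next lemma is the key step.

\begin{lemma}\label{lem:basin}
For $\kappa\in\mathcal U$ with $\im\kappa>0$, formula \cref{eq:zeta} defines a homeomorphism $\zeta_j^\kappa:\mathcal B_j\to\Phi_j^\kappa(X_j)$ that extends the boundary values above.
\end{lemma}

\begin{proof}
Let $s$ and $\theta$ refer to $\kappa_0$. Suppose first that $\mathcal C_j$ is a closed ray. Since $\theta>0$ where $s=0$, compactness gives $c>0$ such that $\theta\ge c$ wherever $|s|\le c$. Since $D_j^\kappa$ is real for real $\kappa$,
$$
\re D_j^\kappa=s+\mathcal O(|\kappa-\kappa_0|),\qquad \im D_j^\kappa=\im\kappa\,\big(\theta+\mathcal O(|\kappa-\kappa_0|)\big).
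$$
At every point, therefore, either $|\re D_j^\kappa|\ge c/2$ or $\im D_j^\kappa>0$. So $D_j^\kappa$ omits the closed negative imaginary axis, and it has a continuous logarithm with argument in $(-\pi/2,3\pi/2)$. The argument is close to $0$ on one boundary circle and close to $\pi$ on the other, as required. The jump of $\log D_j^\kappa$ across the slit is constant. Evaluating it at an end of the slit shows that it is the principal value of $\log\sigma_j(\kappa)$. Hence $\zeta_j^\kappa$ is single-valued and nonvanishing on $\mathcal B_j$.

Suppose next that $\mathcal C_j$ is a vertex. By homogeneity near the vertex and compactness elsewhere, $D_j^\kappa/s=1+\mathcal O(|\kappa-\kappa_0|)$. This defines the logarithm and again makes $\zeta_j^\kappa$ single-valued. The argument of $D_j^\kappa$ increases along a small positive circuit, so $\im\log\sigma_j(\kappa)>0$. It follows that
\begin{equation}\label{eq:corner}
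cs^\varrho\le|\zeta_j^\kappa|\le Cs^\varrho,\qquad \varrho=-2\pi\im\frac1{\log\sigma_j(\kappa)}\in(0,1).
\end{equation}
Thus $\zeta_j^\kappa$ extends by $0$ at the vertex.

In both cases, $\zeta_j^\kappa$ is continuous on $\mathcal B_j$ and holomorphic in the interior, for the complex structure defined by $Z^\kappa$. It maps each boundary circle homeomorphically onto a component of $\partial\Phi_j^\kappa(X_j)$. By the argument principle, the number of preimages of a point off these curves is their total winding number about it. In the annular case the two curves wind in opposite directions, because $\zeta_j^\kappa$ has no zero. So in both cases the count is $0$ outside $\Phi_j^\kappa(X_j)$ and $\pm1$, hence $1$, inside. Since $\zeta_j^\kappa$ is open on the interior, no interior point is mapped to the boundary curves. The map is therefore a continuous bijection of compact sets.
\end{proof}

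We now reassemble the pieces. By \cref{lem:cut}, the $X_j$ are glued in $X$ exactly as the $\mathcal B_j$ are glued in $S$, so we may regard $\mathcal G$ as a subset of both. For $\kappa\in\mathcal U$ with $\im\kappa\ge0$, define
$$
\iota^\kappa=(\Phi_j^\kappa)^{-1}\circ\zeta_j^\kappa\qquad\text{on }\mathcal B_j .
$$
This map is the identity on $\mathcal G$. For $\im\kappa>0$, it is a homeomorphism $S\to X$ by \cref{lem:basin}. For real $\kappa$, it is defined off the attractors and is the projection onto $\mathcal G$ along the rays of $\kappa$.

In particular, $X$ is a sphere, oriented consistently by the $X_j$. It is glued from finitely many smooth pieces by piecewise smooth bi-Lipschitz maps of arcs. With its path metric $d_X$, it is therefore bi-Lipschitz equivalent to a polyhedral sphere, and hence to $\Chat$. Under an orientation-preserving identification of this kind, the maps $\Phi_j^\kappa$ define a Beltrami coefficient that is holomorphic in $\kappa\in\mathcal U$ and has modulus at most some $k<1$. Let
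$$
W^\kappa:X\to\Chat,\qquad\kappa\in\mathcal U,
$$
be the solution that sends $P_1,P_2,P_N$ to $0,1,\infty$. Here an attracting vertex stands for the center of its disc. The maps $W^\kappa$ are uniformly bi-H\"older and holomorphic in $\kappa$ on the \textit{whole} disc $\mathcal U$, and $W^\kappa\circ(\Phi_j^\kappa)^{-1}$ is conformal inside $\Phi_j^\kappa(X_j)$. We claim that
\begin{equation}\label{eq:factor}
Z^\kappa=W^\kappa\circ\iota^\kappa\qquad\text{for }\im\kappa>0 .
\end{equation}
Both sides are homeomorphisms $S\to\Chat$. In a local coordinate $D^\kappa$, both are continuous and are meromorphic off finitely many segments, so both are meromorphic by Morera's theorem. The vertices are removable singularities. The two sides thus differ by a M\"obius transformation, which fixes $0$, $1$ and $\infty$. This proves \cref{eq:factor}. We use the same formula to define $Z^\kappa$ for real $\kappa\in\mathcal U$.

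\begin{lemma}\label{lem:est}
Let $\kappa,\kappa'\in\mathcal U$, with $\im\kappa\ge0$ and $\kappa'$ real, and put $\delta=|\kappa-\kappa'|$. The following bounds hold with uniform constants.
\begin{itemize}
\item[(i)] For $w\in\Chat$ and $r>0$, the set $\{\xi\in S:[Z^\kappa(\xi),w]<r\}$ has area at most $Cr^\alpha$.
\item[(ii)] If $\xi\in\mathcal B_j$ and $|D_j^{\kappa'}(\xi)|\ge\delta^{1/2}$, then $[Z^\kappa(\xi),Z^{\kappa'}(\xi)]\le C\delta^\alpha$. The excluded points have total area at most $C\delta^{1/2}$.
\end{itemize}
\end{lemma}

\begin{proof}
On each affine piece, the gradient of $\re D_j^\kappa$ is bounded away from zero. Hence the preimage under $D_j^\kappa$ of a disc of radius $t$ has area at most $Ct$. This proves the last claim of (ii). For the first claim, note that $D_j^\kappa(\xi)/D_j^{\kappa'}(\xi)=1+\mathcal O(\delta^{1/2})$ and $|\log D_j^{\kappa'}(\xi)|\le C\log(1/\delta)$. So $|\zeta_j^\kappa(\xi)-\zeta_j^{\kappa'}(\xi)|\le C\delta^{1/2}$. The maps $(\Phi_j^\kappa)^{-1}$ and $W^\kappa$ are uniformly H\"older and are Lipschitz in $\kappa$, which gives (ii).

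For (i), the $W^\kappa$ are uniformly bi-H\"older, and a small ball in $X$ is covered by boundedly many discs of comparable radius in the $X_j$. It therefore suffices to bound the area of $\{|\zeta_j^\kappa-\zeta_0|<r\}$ by $Cr^{1/2}$ for small $r$. If $|\zeta_0|\le r^{1/2}$, this set is empty for a closed ray. For a vertex it is empty when $\kappa$ is real, and otherwise lies in $\{s\le Cr^{1/2}\}$ by \cref{eq:corner}. If $|\zeta_0|>r^{1/2}$, then $\log\zeta_j^\kappa$ is determined modulo $2\pi i$ up to an error $Cr^{1/2}$. So, for some $v\ne0$, the values of $D_j^\kappa$ lie in the discs
$$
|D-\sigma_j^nv|\le Cr^{1/2}|\sigma_j^nv|,\qquad n\in\mathbb Z .
$$
Only those with $|\sigma_j^nv|\le C$ meet the range of $D_j^\kappa$. Since $|\sigma_j|$ is bounded away from $1$, their radii sum to at most $Cr^{1/2}$.
\end{proof}

\begin{proof}[Proof of \cref{thm:limit}]
The statements about rays follow from \cref{lem:cut}. Since $\Phi_j^{\kappa_0}=\mathrm{id}$, the map $W=W^{\kappa_0}$ is conformal inside each $X_j$, and $\iota^{\kappa_0}=\iota$. Convergence follows from \cref{lem:est}(ii). The same bound shows that, at every other real $\kappa'\in\mathcal U$, the map $W^{\kappa'}\circ\iota^{\kappa'}$ is the limit of the welding maps.
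\end{proof}

The branch of $\log Q$ is hard to follow directly near the spectrum. We estimate only its real part, and recover the imaginary part from holomorphy in $\kappa$.

\begin{proof}[Proof of \cref{thm:main}]
We may assume that $p\ge2$. By \cref{lem:est}(i), for every $q<\infty$,
\begin{equation}\label{eq:Lq}
\sup_{w\in\Chat}\big\|\log[w,Z^\kappa(\cdot)]\big\|_{L^q(S)}\le C_q,\qquad \kappa\in\mathcal U,\ \im\kappa\ge0 .
\end{equation}
Put $k^\kappa(\xi,\eta)=\log[Z^\kappa(\xi),Z^\kappa(\eta)]$. Take $\kappa,\kappa',\delta,\alpha$ as in \cref{lem:est}, and fix a point $\xi$ that is not excluded in part (ii). Suppose that $\eta$ is not excluded either, and that $[Z^{\kappa'}(\xi),Z^{\kappa'}(\eta)]\ge\delta^{\alpha/2}$. Then $|k^\kappa(\xi,\eta)-k^{\kappa'}(\xi,\eta)|\le C\delta^{\alpha/2}$. The area of the remaining $\eta$ is bounded by a constant times a positive power of $\delta$. By \cref{eq:Lq} with $q=2p$ and the Cauchy--Schwarz inequality,
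$$
\|k^\kappa(\xi,\cdot)-k^{\kappa'}(\xi,\cdot)\|_{L^p(S)}\le C\delta^\alpha
$$
with a new exponent $\alpha\in(0,1)$. For the excluded $\xi$, which have area $\mathcal O(\delta^{1/2})$, this norm is bounded by \cref{eq:Lq}. Write $Q^\kappa$ for the cross-ratio at $\kappa$. Since $\log|Q^\kappa|$ is a signed sum of four values of $k^\kappa$, we obtain
\begin{equation}\label{eq:real}
\big\|\log|Q^\kappa|-\log|Q^{\kappa'}|\big\|_*\le C\delta^\alpha .
\end{equation}
Here $\|\cdot\|_*$ is the norm of $L^p(\Omega\times\Omega)$. After shrinking $\mathcal U$, it may also be taken to be $\sup_{x\in\Omega'}\|\cdot\|_{L^p(\mathrm dy)}$, where $\Omega'\subset\Omega$ has positive distance from the attractors of $\kappa_0$.

For $x\ne y$, the function $g(\kappa)=\log Q^\kappa(x,y)$ is holomorphic in $\im\kappa>0$. Indeed, $Q^\kappa$ is holomorphic, and the joint continuity of $\Psi^\kappa$ makes the branch continuous in $\kappa$. With $\kappa'=\re\kappa$ and $r=\frac12\im\kappa$,
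$$
g'(\kappa)=\frac1{\pi r}\int_0^{2\pi}\big(\re g(\kappa+re^{it})-\log|Q^{\kappa'}|\big)e^{-it}\dd t .
$$
By \cref{eq:real}, $\|g'(\kappa)\|_*\le C(\im\kappa)^{\alpha-1}$. Integrating this bound along vertical and horizontal segments shows that $g$ is H\"older continuous up to the real axis in the norm $\|\cdot\|_*$. Its boundary value satisfies $e^g=Q$ almost everywhere, by \cref{thm:limit}. Since $(1+\kappa^2)/\kappa=1/\sqrt{\lambda(1-\lambda)}$ on the real axis, this proves (i).

It follows that $R(z)f$ has continuous boundary values from both half-planes near $\lambda$, in $L^p(\Omega)$ and uniformly on $\Omega'$. Stone's formula then gives absolute continuity for a dense set of $f$, and hence for all $f$. It also gives
$$
\psi_\lambda(x)=\frac1\pi\int_\Omega\im G_{\lambda+i0}(x,y)\,F(y)\dd y=-\frac{\int_\Omega\log|Q(x,y)|\,F(y)\dd y}{4\pi^2\sqrt{\lambda(1-\lambda)}},
$$
together with $\rho_{f,\phi}(\lambda)=\int\psi_\lambda\overline{B\phi}$ whenever $B\phi\in L^2(\Omega)$. Writing $|Q|$ in terms of chordal distances gives \cref{eq:main}. The map $w\mapsto\log[w,Z(\cdot)]$ is continuous in measure by \cref{lem:est}(i), and bounded in $L^4$ by \cref{eq:Lq}. It is therefore continuous in $L^2$, so $U_F$ is continuous. This proves (ii). Part (iii) follows by passing to the limit in \cref{eq:packet} and using $\sum_j\alpha_j=1$.
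\end{proof}

\begin{proof}[Proof of \cref{cor:parseval}]
Up to an additive constant, $-\frac1{2\pi}\log[w,w']$ is the Green's function of the unit sphere, and $\nu_F$ has total mass zero. With $\Delta_S$ the spherical Laplacian, this gives
$$
\int e^{t\Delta_S}U_F\dd\overline{\nu_F}=2\pi\sum_{n\ge1}\sum_{|k|\le n}\frac{e^{-tn(n+1)}}{n(n+1)}\left|\int Y_{nk}\dd\nu_F\right|^2,\qquad t>0 .
$$
Let $t\to0^+$, using the continuity of $U_F$ on the left and monotone convergence on the right. This proves the formula.

Take $f_i$ with $Bf_i$ dense in $L^2(\Omega)$. For almost every $\lambda$, the multiplicity is the rank of the matrix $(\rho_{f_i,f_j}(\lambda))$. By the formula, this is the dimension of $\{\nu_F:F\in L^2(\Omega)\}$. Near a point off the attractors and separatrices, $Z_+$ and $Z_-$ are continuous injective functions of the independent variables $\ell_+$ and $\ell_-$. We can therefore find any number of points whose images under $Z_+$ and $Z_-$ are all distinct. Small bumps at these points give linearly independent measures $\nu_F$.
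\end{proof}

\begin{proof}[Proof of \cref{thm:rates}]
For real $\kappa\in\mathcal U$, let $\omega_F^\kappa$ be the density, with respect to length on $\mathcal G$, of the image under $\iota^\kappa$ of the measure $\pm F\dd x$ on $\Omega_\pm$. Compose $W^\kappa$ with a fixed M\"obius transformation so that $W^\kappa(\mathcal G)$ stays in a bounded subset of $\mathbb C$ for $\kappa\in\mathcal U$. This does not change $Q$, so
\begin{equation}\label{eq:energy}
\rho_{f,\phi}(\lambda)=\frac{-1}{4\pi^2\sqrt{\lambda(1-\lambda)}}\iint_{\mathcal G\times\mathcal G}\log|W^\kappa(\xi)-W^\kappa(\eta)|\;\omega_F^\kappa(\xi)\,\overline{\omega_{B\phi}^\kappa(\eta)}\dd\xi\dd\eta .
\end{equation}
The kernel is harmonic in $\kappa\in\mathcal U$ and is bounded by $C(1+|\log d_X(\xi,\eta)|)$. It is therefore a real analytic function of $\kappa$ with values in $L^1(\mathcal G\times\mathcal G)$. It remains to study $\kappa\mapsto\omega_F^\kappa\in L^\infty(\mathcal G)$.

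Divide $\mathcal G$ into finitely many open straight segments, each inside one sheet or one side, and let $\xi$ range over one of them. The ray through $\xi$ hits no vertex. By connectedness, its itinerary is independent of $\xi$ and of the real parameter $\kappa$. Let $q_n(\xi,\kappa)$, $n\in\mathbb Z$, be its reflection points. Continue a developing map $s$ along the ray, and let $\gamma_n(\kappa)$ be the coefficient of $\ell_\pm$ on the chord $[q_n,q_{n+1}]$. The area element there is $|\mathrm ds\,\mathrm dx_2/\gamma_n|$, so
\begin{equation}\label{eq:series}
\omega_F^\kappa(\xi)=\frac{\partial s}{\partial\xi}\sum_{n\in\mathbb Z}\pm\frac{(q_{n+1}-q_n)_2}{\gamma_n}\int_0^1F\big(q_n+t(q_{n+1}-q_n)\big)\dd t ,
\end{equation}
with signs that do not depend on $(\xi,\kappa)$.

Each $q_n$ and each $\gamma_n^{-1}$ is holomorphic in $\kappa\in\mathcal U$. The itinerary is eventually periodic as $n\to+\infty$, with some period $n_0$. For large $n$,
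$$
q_{n+n_0}-q_n^*=\varsigma\,(q_n-q_n^*),\qquad \gamma_{n+n_0}^{-1}=\varsigma\,\gamma_n^{-1}.
$$
Here the points $q_n^*(\kappa)$ of the attractor are periodic in $n$, and $\varsigma=\sigma_j(\kappa)^{\pm1}$ has modulus at most $1-c$. The same holds as $n\to-\infty$. Hence the $q_n$ are uniformly bounded on $\mathcal U$, and the $\gamma_n^{-1}$ decay exponentially. By Cauchy's estimates, the same is true of their $\kappa$-derivatives on a smaller disc. If $F$ is smooth, \cref{eq:series} can be differentiated term by term to any order, uniformly in $\xi$. If $F$ is real analytic near $\overline\Omega$, the series converges uniformly for complex $\kappa$ near $\kappa_0$. The regularity of $\rho_{f,\phi}$ now follows from \cref{eq:energy}.

Finally, if a finite complex measure $\mu$ has a smooth density $\rho$ near $\lambda$, then an $m$th order kernel satisfies $|[K_\epsilon*\mu](\lambda)-\rho(\lambda)|=\mathcal O(\epsilon^m\log(1/\epsilon))$; see \cite[Lemma~1]{CHX} and \cite[Theorem~5.2]{CHT}. We apply this to $\mu=\langle E(\cdot)f,\phi\rangle$.
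\end{proof}

\begin{proof}[Proof of \cref{thm:SC}]
Let $\im\kappa>0$, and regard $D=D^\kappa$ as a multivalued function of $w=Z^\kappa$. It is locally univalent away from the $w_k$, and its branches differ by affine maps. Hence $D''/D'$ is single-valued and holomorphic there.

Near $P_k$, choose $D$ to vanish at the vertex. A positive circuit increases $\log D$ by $2\pi i\beta_k$, and $\re\beta_k>0$. So $D^{1/\beta_k}$ is single-valued, tends to zero at the vertex and has winding number one. It is therefore a local holomorphic coordinate. It follows that $D''/D'$ has a simple pole with residue $\beta_k-1$ at each finite $w_k$, and vanishes at $w_N=\infty$. By Liouville's theorem,
$$
\frac{D''}{D'}=\sum_{k=1}^{N-1}\frac{\beta_k-1}{w-w_k},
$$
which integrates to \cref{eq:SC}.

Near $\kappa_0$, the $\beta_k$ are holomorphic because no side is characteristic. The points $w_k=W^\kappa(P_k)$ are holomorphic and distinct on $\mathcal U$. Take a short arc in the interior of an edge of $\mathcal G$. On it, $Z^\kappa=W^\kappa$ converges uniformly as $\kappa\to\kappa_0$, and stays in a small disc on which the integral in \cref{eq:SC} is univalent. The constants $C_0$ and $C_1$ are determined by the values at two points of the arc, so they converge. The limit of $C_1$ is nonzero because $s$ is not constant on the arc. Thus \cref{eq:SC} holds on the edges of $\mathcal G$ at $\kappa_0$. It extends along rays, because $Z$ and the developing map are both constant on them.
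\end{proof}

\begin{proof}[Proof of \cref{thm:trap}]
For imaginary $\kappa$, we have $\ell_-=\overline{\ell_+}$ and $Z_-=\overline{Z_+}$. So $Z_+$ is the conformal map of the trapezium $\ell_+(T)$ onto the upper half-plane that sends the vertices to $0,1,1/M,\infty$. Its inverse is $\ell_+=C_*\int_0^wh$. The side lengths give
$$
b=C_*\int_0^1h(w)\dd w,\qquad \kappa=iC_*\int_0^\infty t^{-1/2}(1+t)^{\tau-1/2}(1+Mt)^{-\tau-1/2}\dd t .
$$
Euler's integral for ${}_2F_1$ turns these into \cref{eq:hyper}, after the substitution $t=v/(1-v)$ in the second. Conversely, any solution with $0<M<1$ and $C_*>0$ gives a conformal map onto $\ell_+(T)$ with the same normalization, so the solution is unique.

By \cref{thm:SC}, $M=1/w_3$ continues as stated and omits $0$ and $1$. On both sheets near $P_1$, we have $\ell_\pm^2=C_*^2\big(\int_0^{Z^\kappa}h\big)^2$, where the squared integral is a power series in $Z^\kappa$. Evaluate this at points of $\mathcal G$ near $P_1$, at which $Z^\kappa$ is holomorphic in $\kappa$ through $\kappa_0$. It follows that $C_*$ continues holomorphically without zeros, and that the identity persists. So do \cref{eq:hyper} and the corresponding identity $\ell_\pm(x-P_4)^2=C_*^2\big(\int_\infty^{Z^\kappa}h\big)^2$ on $\mathcal G$ near $P_4$. At $\kappa_0$, both sides of these local identities are constant on rays. This gives \cref{eq:invert} for small $x_1$.

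For $\kappa_0>d$, exactly one separatrix issues from each vertex. Hence $\mathcal G$ consists of two disjoint arcs, and its complement is a single annulus. An edge cannot join $P_1$ to $P_4$, since the multiplier around it would be $(-1)^2=1$. So one edge starts at $P_1$ and the other at $P_4$. The bottom and top of $T$ are transversal. As $x_1$ increases from $0$ along either of them, the projection $\iota$ moves monotonically along the corresponding edge. It reaches the other end, $P_2$ or $P_3$, at the first separatrix or vertex that is met. This happens before the attractor is met, because separatrices accumulate on the attractor from both sides. Up to that point, \cref{eq:invert} continues to hold by \cref{thm:SC}. The two segments project onto all of $\mathcal G$, which proves the last claim.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AB} L.~Ahlfors and L.~Bers. Riemann's mapping theorem for variable metrics. \textit{Ann. of Math.}, 72:385--404, 1960.

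\bibitem{AIM} K.~Astala, T.~Iwaniec, and G.~Martin. \textit{Elliptic Partial Differential Equations and Quasiconformal Mappings in the Plane}. Princeton University Press, 2009.

\bibitem{BG} X.~Buff and N.~Goncharuk. Complex rotation numbers. \textit{J. Mod. Dyn.}, 9:169--190, 2015.

\bibitem{CHT} M.~J. Colbrook, A.~Horning, and A.~Townsend. Computing spectral measures of self-adjoint operators. \textit{SIAM Rev.}, 63:489--524, 2021.

\bibitem{CHX} M.~J. Colbrook, A.~Horning, and T.~Xie. Computing generalized eigenfunctions in rigged Hilbert spaces. arXiv:2410.08343.

\bibitem{CdVL} Y.~Colin de Verdi\`ere and Z.~Li. Internal waves in 2D domains with ergodic classical dynamics. arXiv:2306.13834.

\bibitem{CdVSR} Y.~Colin de Verdi\`ere and L.~Saint-Raymond. Attractors for two-dimensional waves with homogeneous Hamiltonians of degree 0. \textit{Comm. Pure Appl. Math.}, 73:421--462, 2020.

\bibitem{DWZ} S.~Dyatlov, J.~Wang, and M.~Zworski. Mathematics of internal waves in a 2D aquarium. arXiv:2112.10191.

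\bibitem{Goncharuk} N.~Goncharuk. Rotation numbers and moduli of elliptic curves. \textit{Funct. Anal. Appl.}, 46:11--25, 2012.

\bibitem{Hazewinkel} J.~Hazewinkel, C.~Tsimitri, L.~R.~M. Maas, and S.~B. Dalziel. Observations on the robustness of internal wave attractors to perturbations. \textit{Phys. Fluids}, 22:107102, 2010.

\bibitem{LBC} M.~Lenci, C.~Bonanno, and G.~Cristadoro. Internal-wave billiards in trapezoids and similar tables. arXiv:2102.01654.

\bibitem{Li} Z.~Li. Internal waves in aquariums with characteristic corners. arXiv:2402.01896.

\bibitem{Litvinchuk} G.~S. Litvinchuk. \textit{Solvability Theory of Boundary Value Problems and Singular Integral Equations with Shift}. Kluwer, 2000.

\bibitem{Maas} L.~R.~M. Maas. Exact analytic self-similar solution of a wave attractor field. \textit{Physica D}, 238:502--505, 2009.

\bibitem{MaasLam} L.~R.~M. Maas and F.-P.~A. Lam. Geometric focusing of internal waves. \textit{J. Fluid Mech.}, 300:1--41, 1995.

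\bibitem{Ogilvie} G.~I. Ogilvie. Wave attractors and the asymptotic dissipation rate of tidal disturbances. \textit{J. Fluid Mech.}, 543:19--44, 2005.

\bibitem{Ralston} J.~V. Ralston. On stationary modes in inviscid rotating fluids. \textit{J. Math. Anal. Appl.}, 44:366--383, 1973.

\bibitem{Troitskaya} S.~Troitskaya. Mathematical analysis of inertial waves in rectangular basins with one sloping boundary. \textit{Stud. Appl. Math.}, 139:434--456, 2017.

\bibitem{Veech} W.~A. Veech. Flat surfaces. \textit{Amer. J. Math.}, 115:589--689, 1993.

\end{thebibliography}

\end{document}
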